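\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Isos}{I_{\mathrm{sos}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\ell^{\ast}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Id}{\mathrm{Id}}

\title{Degree Bounds for the \\ Sum-of-Squares Approach \\ to Vizing's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

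\maketitle

\begin{abstract}
Gaar, Krenn, Margulies and Wiegele encoded Vizing's conjecture, for graphs of orders $n_\cG$, $n_\cH$ and domination numbers $k_\cG$, $k_\cH$, as the existence of a sum-of-squares certificate modulo an ideal. They asked how the degree of the certificate depends on these parameters. Put $c=n_\cG-k_\cG$ and $d=n_\cH-k_\cH$. We prove that for fixed $c$ and $d,k_\cH\to\infty$, every certificate has degree at least $(1-o(1))(c+1)d/2$. We construct certificates that match this bound asymptotically if $k_\cG=1$ or $c\le1$. They match it up to an absolute constant factor whenever all graphs of the first class satisfy Vizing's conjecture, for instance if $k_\cG\le3$ or $c\le3$.

We also determine the minimum degree exactly for $c=0$, where it is about half the degree of the previously conjectured certificates, for $k_\cG=k_\cH=1$, and for $c=d=1$ with both orders large. For all $c,d\ge1$, if there is any certificate, then there is one of degree at most $c^2+4cd+d^2$.
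\end{abstract}

\section{Introduction}

A sum-of-squares certificate proves an inequality by an algebraic identity, and semidefinite programming can search for such an identity. The size of the program grows rapidly with the degree of the polynomials being squared. The minimum degree therefore determines how far this method of proof can be taken.

Vizing's conjecture asserts that the domination number of a Cartesian product $G\Box H$ is at least the product of the domination numbers of $G$ and $H$. Gaar, Krenn, Margulies and Wiegele~\cite{GKMW19} turned it into a sum-of-squares problem for each choice of the orders $n_\cG,n_\cH$ and the domination numbers $k_\cG,k_\cH$. Throughout, we write
\[
c=n_\cG-k_\cG\qquad\text{and}\qquad d=n_\cH-k_\cH .
\]
They gave certificates of degree $d$ for $c=0$ and $d\in\{1,2\}$, and of degree $2$ for $c=d=1$ and $n_\cH=3$. They conjectured certificates of degree $d$ for $c=0$ and all $d$, and they asked for a general relation between the four parameters and the degree. Later work~\cite{GKMW21,GS} reached $d\le4$ for $c=0$, and $n_\cG+n_\cH\le15$ for $k_\cG=k_\cH=1$.

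We show that for fixed $c$ and large $d$ and $k_\cH$, the degree is at least $(1-o(1))(c+1)d/2$. This is asymptotically exact if $k_\cG=1$ or $c\le1$, and it has the right order whenever the graphs of the first class satisfy the conjecture. We also give certificates for all members of the three families $c=0$, $c=d=1$ and $k_\cG=k_\cH=1$. Their degree is minimum in the first and third family, and in the second when both orders are large. All these results concern the degree of certificates. We neither assume Vizing's conjecture nor establish it for any new graph.

The paper is organized in the following way. Section~\ref{sec:back} collects definitions, earlier results and two tools. Section~\ref{sec:model} recalls the model and states our theorems. Section~\ref{sec:method} proves the main lower bound, Section~\ref{sec:cert} constructs the general certificates, and Section~\ref{sec:exact} treats the three special families. Section~\ref{sec:conc} lists what remains open.

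\section{Background and Definitions}\label{sec:back}

\subsection{Definitions from Graph Theory}

Graphs are finite and simple. A set $D\subseteq V(G)$ is \emph{dominating} if it meets the closed neighborhood of every vertex, and $\gamma(G)$ is the least size of such a set. The \emph{Cartesian product} $G\Box H$ has vertex set $V(G)\times V(H)$. Two of its vertices are adjacent if they agree in one coordinate and are adjacent in the other. We write $gh$ for $(g,h)$.

\begin{conjecture}[Vizing~\cite{Vizing}]
All graphs $G$ and $H$ have $\gamma(G\Box H)\ge\gamma(G)\gamma(H)$.
\end{conjecture}

As is customary, a graph $G$ \emph{satisfies Vizing's conjecture} if this inequality holds for $G$ and every graph $H$. The \emph{core} $G^\circ$ is obtained from $G$ by deleting its isolated vertices. Each isolated vertex contributes $\gamma(H)$ to both sides of the inequality. Hence a graph with at least one edge satisfies the conjecture if and only if its core does.

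\begin{lemma}\label{lem:core}
If $|V(G)|-\gamma(G)=c\ge1$, then $|V(G^\circ)|\le2c$, $\gamma(G^\circ)\le c$ and $|E(G)|\le c^2$.
\end{lemma}

\begin{proof}
We have $|V(G^\circ)|-\gamma(G^\circ)=c$, and $\gamma(G^\circ)\le|V(G^\circ)|/2$ by Ore's theorem~\cite{Ore}. This gives the first two claims. The complement of an open neighborhood is dominating, so all degrees are at most $c$.
\end{proof}

\subsection{Historical Notes}

Every graph with $\gamma(G)\le3$ satisfies Vizing's conjecture; see Sun~\cite{Sun} and Bre\v{s}ar~\cite{Bresar}. For arbitrary graphs, Clark and Suen~\cite{CS} proved the inequality up to a factor $1/2$. In 2026 this factor was raised by Steiner~\cite{Steiner}, and then to $2/3$ by Aliabadi and Krop~\cite{AK}.

The sum-of-squares model dates from 2019~\cite{GKMW19}. The journal version~\cite{GKMW21} contains certificates of degree $d$ for $c=0$ and $d\le4$, and certificates for $c=d=1$ and $n_\cH\in\{2,3\}$. The work closest to ours is that of Gaar and Siebenhofer~\cite{GS}. For $k_\cG=k_\cH=1$ they computed a Gr\"obner basis, deduced the lower bound $(n_\cG+n_\cH-1)/2$ on the degree, and found certificates for $n_\cG+n_\cH\le15$. They also noted that degree $n_\cG n_\cH+\binom{n_\cG}2+\binom{n_\cH}2$ suffices whenever a certificate exists.

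\subsection{Definitions around Polynomials}

A real function on a subset of a boolean cube has \emph{degree at most $\ell$} if it is the restriction of a polynomial of degree at most $\ell$, which we may take to be multilinear. It is \emph{$\ell$-sos} if it is a sum of squares of such functions. We write $\|p\|$ for the maximum absolute value of a function on its domain, and $|q|$ for the Euclidean length of a vector. Logarithms are to base~$2$.

Our certificates are built from two standard devices: substitution into a nonnegative univariate polynomial, as used for symmetric problems in~\cite{KPW,LPWY}, and interpolation, as used in~\cite{GKMW19}.

\begin{lemma}\label{lem:sos}
Let $v$ be a nonnegative function on a subset of a boolean cube.
\begin{enumerate}
\item[(a)] If $v$ has degree at most $k$ and takes values in $\{0,1,\dots,r\}$, then $v$ is $k(\floor{r/2}+1)$-sos.
\item[(b)] Suppose that $v$ is determined by a list of $\{0,1\}$-valued functions of degree at most $k$, of which at most $r$ are nonzero at any point. Then $v$ is the square of a function of degree at most $kr$.
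\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $j=2\floor{r/2}+1$, so that $j$ is odd and $j\ge r$. Put
\[
\pi(t)=\prod_{i=1}^j\Bigl(1-\frac ti\Bigr),\qquad \varphi(t)=t\bigl(1-\pi(t)\bigr).
\]
We have $\pi(t)\ge1$ for $t\le0$ and $\pi(t)\le0$ for $t\ge j$. For $0<t<j$ and $a=\floor t$ we have $|\pi(t)|\le a!\,(j-a)!/j!\le1$. So $\varphi\ge0$ on $\R$, and $\varphi$ is a sum of two squares of polynomials of degree at most $(j+1)/2$. Finally, $v=\varphi(v)$.

(b) Write $\sqrt v$ as a multilinear polynomial in the functions of the list. All monomials with more than $r$ factors vanish.
\end{proof}

The next lemma uses Markov's inequality in the manner of Nisan and Szegedy~\cite{NS}. That inequality says that a univariate polynomial of degree at most $k$ with absolute value at most $M$ on $[0,1]$ has derivative of absolute value at most $2k^2M$ there.

\begin{lemma}\label{lem:markov}
Let $p$ have degree at most $k$ on a full boolean cube, and let $y$ be a point of the cube. If $y^{(i)}$ denotes $y$ with its $i$-th bit flipped, then $\sum_i|p(y^{(i)})-p(y)|\le4k^2\|p\|$.
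\end{lemma}

\begin{proof}
We may assume $y=0$. In the multilinear form of $p$, set the variables of a set $J$ equal to $t$ and all others to $0$. For $t\in[0,1]$ the result is a convex combination of values of $p$. Its derivative at $0$ is $\sum_{i\in J}(p(y^{(i)})-p(y))$. Apply Markov's inequality once with $J$ indexing the positive differences and once with $J$ indexing the negative ones.
\end{proof}

\section{The Degree of the Sum-of-Squares Problem}\label{sec:model}

We recall the model of~\cite{GKMW19}, with real coefficients. Fix a set $V(\cG)$ of $n_\cG$ vertices and a subset $D_\cG$ of size $k_\cG\ge1$. Let $\cG$ be the class of graphs on $V(\cG)$ in which $D_\cG$ is a minimum dominating set, and define $\cH$ in the same way. There are variables $e_{gg'}$ and $e_{hh'}$ for the possible edges of the factors, and a variable $x_{gh}$ for each vertex of the product.

The ideal $\Isos$ of~\cite[Section~3]{GKMW19} is radical. Its variety $\cV$ consists of the $0/1$ incidence vectors of the triples $(G,H,D)$, where $G\in\cG$, $H\in\cH$ and $D$ is any dominating set of $G\Box H$. Thus two polynomials are congruent modulo $\Isos$ exactly if they agree on $\cV$, and we need nothing else about the ideal. Vizing's inequality holds for all $G\in\cG$ and $H\in\cH$ if and only if
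\[
f^\ast=\sum_{g,h}x_{gh}-k_\cG k_\cH
\]
is nonnegative on $\cV$, and this happens if and only if $f^\ast$ is $\ell$-sos on $\cV$ for some $\ell$.

\begin{definition}
A \emph{certificate of degree $\ell$} is a vector $q$ of polynomials of degree at most $\ell$ with $f^\ast=|q|^2$ on $\cV$. We let $\lmin$ be the least degree of a certificate, and put $\lmin=\infty$ if there is none.
\end{definition}

Our main result is a lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, whenever $N=\min\{d,k_\cH\}\ge2$,
\[
\lmin\ge\frac{(c+1)\,d}2\Bigl(1-\frac{C\,(c+1)}{\log N}\Bigr)
\qquad\text{and}\qquad
\lmin\ge\frac{\sqrt{c+1}\;d}6\Bigl(1-\frac{C\log(c+2)}{\log N}\Bigr).
\]
\end{theorem}

It is complemented by the following certificates.

\begin{theorem}\label{thm:upper}
Let $c,d\ge1$.
\begin{enumerate}
\item[(a)] Suppose that every graph in $\cG$ satisfies Vizing's conjecture, as is the case if $k_\cG\le3$ or $c\le3$. Then
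\begin{align*}
\lmin&\le n_\cG\cdot\min\bigl\{\floor{k_\cG d/2}+1,\;2d\bigr\},\\
\lmin&\le c^2+2c\cdot\min\bigl\{\floor{cd/2}+1,\;2d\bigr\}.
\end{align*}
\item[(b)] For arbitrary $\cG$ and $\cH$, if $\lmin$ is finite, then $\lmin\le c^2+4cd+d^2$.
\end{enumerate}
\end{theorem}

For the families studied earlier we obtain exact values.

\begin{theorem}\label{thm:exact}
Let $c+d\ge1$.
\begin{enumerate}
\item[(a)] We have $\lmin\ge\floor{(c+d)/2}+1$. Equality holds if $c=0$, if $d=0$, or if $k_\cG=k_\cH=1$.
\item[(b)] If $c=d=1$, then $\lmin\le3$. Equality holds once $n_\cG$ and $n_\cH$ both exceed an absolute constant.
\end{enumerate}
\end{theorem}

Comparing the bounds in these three theorems gives the growth of the degree.

\begin{corollary}\label{cor:main}
Fix $\cG$, and let $\cH$ vary so that $d\to\infty$ and $k_\cH\to\infty$. If $k_\cG=1$ or $c\le1$, then
\[
\lmin=\bigl(1+o(1)\bigr)\,\frac{(n_\cG-k_\cG+1)(n_\cH-k_\cH)}2 .
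\]
If every graph in $\cG$ satisfies Vizing's conjecture, then $\frac12-o(1)\le\frac{\lmin}{(c+1)d}\le4+o(1)$.
\end{corollary}

Some condition on $k_\cH$ is necessary here, since $\lmin$ is only about $(c+d)/2$ when $k_\cG=k_\cH=1$.

\begin{example}
Take $k_\cG=1$, $n_\cG=\floor{d^{\varepsilon}}$, $k_\cH=d$ and $n_\cH=2d$, where $\varepsilon>0$ is a small constant. Vizing's inequality is trivial for these classes, so certificates exist. By the second bound of Theorem~\ref{thm:lower}, all of them have degree $\Omega\bigl((n_\cG+n_\cH)^{1+\varepsilon/2}\bigr)$. So the degree is not bounded linearly in $n_\cG+n_\cH$, even where it is finite. \hfill$\Box$
\end{example}

\section{Methodology for the Lower Bound}\label{sec:method}

\subsection{Overview of the Methodology}

We exhibit points outside $\cV$ at which $f^\ast=-1$. Given a certificate $q$, the polynomial $|q|^2-f^\ast$ is at least $1$ at these points and vanishes on $\cV$. We show that a polynomial of small degree can behave in this way only if it is very large at some other points outside $\cV$. We also show that $q$ can be modified so that it is not large there. The steps are the following.
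\begin{itemize}
\item Step 1: Fix the parameters
\item Step 2: Restrict to a family of graphs with a product structure
\item Step 3: Analyze one coordinate
\item Step 4: Pass to many coordinates
\item Step 5: Replace the certificate by a bounded one
\item Step 6: Evaluate at the points with $f^\ast=-1$
\end{itemize}
The idea of gaining a small factor in each coordinate of a bounded polynomial comes from direct product theorems in query complexity~\cite{Aaronson,KSW}. The use of duality in Step~4 is in the spirit of the method of dual polynomials~\cite{Sherstov}.

\subsection{Fix the Parameters}

Put $m=c+1$ and $[m]=\{1,\dots,m\}$. We identify sets with their incidence vectors. Call $(\kappa,\Lambda)$ an \emph{extrapolation pair} if $\kappa\in[m]$ and there are reals $\theta_T$, indexed by the nonempty sets $T\subseteq[m]$, such that $\sum_T|\theta_T|\le\Lambda$ and
\begin{equation}\label{eq:theta}
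\varphi(\emptyset)=\sum_{T\ne\emptyset}\theta_T\,\varphi(T)
\qquad\text{for all $\varphi$ of degree less than $\kappa$ on $\{0,1\}^m$.}
\end{equation}
Taking $\varphi=1$ shows that $\Lambda\ge1$.

The pair $(m,2^m)$ qualifies, with $\theta_T=(-1)^{|T|+1}$. So does $(\lceil\sqrt m/3\rceil,2)$. Indeed, if $\varphi$ has degree less than $\sqrt m/3$, then by Lemma~\ref{lem:markov} its value at some singleton is within $\frac49\|\varphi\|$ of $\varphi(\emptyset)$. Hence $|\varphi(\emptyset)|\le2\max_{T\ne\emptyset}|\varphi(T)|$, and the Hahn--Banach theorem provides the $\theta_T$. Theorem~\ref{thm:lower} follows by applying the next statement to these two pairs.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C_0$ such that, for $N=\min\{d,k_\cH\}\ge2$ and every extrapolation pair,
\[
\lmin\ge\frac{\kappa d}2\Bigl(1-\frac{C_0\log(2\Lambda m)}{\log N}\Bigr).
\]
\end{proposition}

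The proof occupies the rest of this section. We may assume that the right-hand side is positive, so that $N>2^{C_0}$ and $m<N^{1/C_0}$. Set
\[
s=\floor{N^{1/4}},\qquad K=ms+1,\qquad n=d-s(K+1).
\]
If $C_0$ is large enough, then
\begin{equation}\label{eq:par}
s\ge\max\{16m^2,N^{1/5}\},\quad K\le N^{1/3},\quad n\ge d-d^{2/3}\ge\frac d2,\quad (n+1)^K\le2^n .
\end{equation}
In particular $K\le k_\cH$ and $K\le n$. Let $q$ be a certificate of degree $\ell$. Since $mn\ge\kappa d/2$, we may assume $\ell\le mn$.

\subsection{Restrict to a Family of Graphs}

Let $G\in\cG$ consist of a clique, with vertices labeled by $[m]$, and $k_\cG-1$ isolated vertices. To build $H$, choose a set $U\subseteq D_\cH$ of $K$ vertices, called \emph{hubs}. The other vertices of $D_\cH$ are isolated. The $d$ vertices outside $D_\cH$ are of three kinds:
\begin{itemize}
\item a set $Z$ of $s$ vertices, each joined to all hubs;
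\item for each $u\in U$ and $z\in Z$, a vertex $v_{uz}$ joined to $u$ and $z$;
\item vertices $w_1,\dots,w_n$, where $w_i$ is joined to the vertices of sets $A_i\subseteq U$ and $B_i\subseteq Z$.
\end{itemize}
There are no other edges. Given sets $T_i\subseteq[m]$, let $D$ consist of
\begin{itemize}
\item the set $\{g\}\times D_\cH$ for each $g\notin[m]$,
\item the vertex $(1,h)$ for each $h\in D_\cH\setminus U$,
\item the set $[m]\times Z$ and the sets $T_i\times\{w_i\}$.
\end{itemize}
We require the \emph{state} $\sigma_i=(A_i,B_i,T_i)$ of each $w_i$ to lie in
\[
\Sigma=\bigl\{(A,B,T): A\ne\emptyset,\ \text{and}\ B\ne\emptyset\text{ or }T\ne\emptyset\bigr\}.
\]
Then $D_\cH$ dominates $H$, and $D$ dominates $G\Box H$. Since $K=ms+1$, counting $D$ gives
\begin{equation}\label{eq:f}
f^\ast=\sum_{i=1}^n|T_i|-1\qquad\text{on }\Sigma^n .
\end{equation}
The only condition that can fail is the minimality of $D_\cH$. Call a state in $\Sigma$ \emph{pendant at $u$} if $A=\{u\}$ and $B=\emptyset$. Call a point of $\Sigma^n$ \emph{good} if, for at least $K-s$ hubs $u$, some coordinate is pendant at $u$.

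\begin{lemma}
Every good point gives a triple $(G,H,D)$ in $\cV$.
\end{lemma}

\begin{proof}
We must show that every dominating set $Y$ of $H^\circ$ has at least $K$ elements. This is clear if $U\subseteq Y$. Otherwise let $u_0\in U\setminus Y$. Then $Y$ meets each of the $s$ sets $\{v_{u_0z},z\}$. For each of $K-s$ hubs $u$, it also meets a set $\{u,w_i\}$ with $\sigma_i$ pendant at $u$. These $K$ sets are pairwise disjoint.
\end{proof}

We describe a state by its incidence variables $a_u$, $b_z$ and $t_g$. On $\Sigma^n$, each variable of the model is either constant or an incidence variable of one state. So $q$ becomes a vector of functions of degree at most $\ell$ on $\Sigma^n$, and
\begin{equation}\label{eq:good}
|q|^2=f^\ast\le mn\qquad\text{at all good points.}
\end{equation}

We use a truncated version of the degree. The \emph{weight} of the multilinear monomial $a^Ab^Bt^T$ is $|A|+|B|+\min\{|T|,\kappa\}$. For a monomial in the variables of several states, we add the weights of its parts. A function has weight at most $k$ if it is a linear combination of monomials of weight at most $k$. The weight is at most the degree, and the weight of a product is at most the sum of the weights of its factors.

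\subsection{Analyze One Coordinate}

For $p\colon\Sigma\to\R$ and $u\in U$, define $R_up\colon\Sigma\to\R$ by
\[
(R_up)(A,B,T)=\begin{cases}
p(\{u\},\emptyset,T)&\text{if }T\ne\emptyset,\\
\sum_{T'\ne\emptyset}\theta_{T'}\,p(\{u\},\emptyset,T')&\text{if }T=\emptyset.
\end{cases}
\]
For $X\subseteq U$ with $|X|>s$ and for $u\in X$, put
\[
\lambda_{X,u}=a_u+\frac{1-\sum_{v\in X}a_v}{|X|},\qquad
S_{X,u}\,p=\lambda_{X,u}\cdot R_up,\qquad
F_X=\Id-\sum_{u\in X}S_{X,u}.
\]
Note that $|\lambda_{X,u}|\le1$ and $\sum_{u\in X}\lambda_{X,u}=1$.

\begin{lemma}\label{lem:ops}
These operators have the following properties.
\begin{enumerate}
\item[(a)] Each value of $S_{X,u}\,p$ is a linear combination of values of $p$ at states pendant at $u$. The absolute values of its coefficients sum to at most $\Lambda$.
\item[(b)] At a state pendant at $v\in X$, the functions $F_Xp$ and $S_{X,u}\,p$ with $u\ne v$ vanish.
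\item[(c)] The operator $S_{X,u}$ raises the weight by at most $1$, and $F_X$ does not raise it.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. At a state pendant at $v\in X$ we have $R_vp=p$, $\lambda_{X,v}=1$ and $\lambda_{X,u}=0$ for $u\ne v$. This gives (b).

For (c), let $p=a^Ab^Bt^T$. The function $\tau=R_ut^T$ does not depend on $u$ and involves only the variables $t_g$. By~\eqref{eq:theta} it equals $t^T$ if $|T|<\kappa$. So it has weight at most $\min\{|T|,\kappa\}$. Now $R_up=\tau$ if $A\subseteq\{u\}$ and $B=\emptyset$, and $R_up=0$ otherwise. This proves the claim on $S_{X,u}$. The sum $\sum_uS_{X,u}\,p$ equals $\tau$ if $A=B=\emptyset$. It equals $\lambda_{X,v}\tau$ if $A=\{v\}\subseteq X$ and $B=\emptyset$, and it is $0$ in all other cases. This proves the claim on $F_X$.
\end{proof}

Let $\mu(p)$ be the average of $p(\{u\},\{z\},\emptyset)$ over all $u\in U$ and $z\in Z$. Put $\alpha=33\Lambda m$.

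\begin{lemma}\label{lem:local}
If $p\colon\Sigma\to\R$ has weight at most $k$, then
\[
\|F_Xp\|\le\alpha(k+1)^2\|p\|
\qquad\text{and}\qquad
|\mu(F_Xp)|\le\frac\alpha s\,(k+1)^2s^{k/\kappa}\|p\| .
\]
\end{lemma}

\begin{proof}
Assume $\|p\|=1$. Fix a polynomial of weight at most $k$ that represents $p$, and use it to define $p$ outside $\Sigma$ as well.

Suppose for the moment that $16k^2\le s$. For a fixed $T$, the function $p(\cdot,\cdot,T)$ has degree at most $k$ on the cube of all pairs $(A,B)$. Let $M$ be its maximum absolute value. From a point where $M$ is attained we can reach $\Sigma$ by adding an element to $A$ if $A=\emptyset$, and an element to $B$ if $B=\emptyset$. Each step has at least $s$ choices, so by Lemma~\ref{lem:markov} it can be chosen to change the value by at most $4k^2M/s\le M/4$. Hence $M\le2$. Using Lemma~\ref{lem:markov} again, we find for all $A$, $B$ and $T$ that
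\begin{equation}\label{eq:sens}
|p(A,B,T)|\le2,\qquad\sum_{(A',B')}|p(A',B',T)-p(A,B,T)|\le8k^2,
\end{equation}
where $(A',B')$ runs over the pairs that differ from $(A,B)$ in one bit.

For the first inequality, let $k$ be arbitrary and consider $\sum_{u\in X}\lambda_{X,u}\,p(\{u\},\emptyset,T)$ with $T\ne\emptyset$. If $16k^2\le s$, then comparing each value of $p$ with $p(\emptyset,\emptyset,T)$ bounds the absolute value of this sum by $2+8k^2$. Otherwise it is bounded by $K\le2ms<32mk^2$. In both cases $\|F_Xp\|\le1+32\Lambda m(k+1)^2\le\alpha(k+1)^2$.

For the second inequality, note that $\mu(\lambda_{X,u})=1/|X|$ and that $R_up$ is constant on the states with $T=\emptyset$. So $\mu(F_Xp)$ is $\mu(p)$ minus the average of these constants over $u\in X$. Its absolute value is at most $1+\Lambda$, which suffices if $k\ge\kappa$. If $k<\kappa$, then $p$ has degree less than $\kappa$, and~\eqref{eq:theta} gives
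\[
\mu(F_Xp)=\frac1{Ks}\sum_{u\in U}\sum_{z\in Z}p(\{u\},\{z\},\emptyset)-\frac1{|X|}\sum_{u\in X}p(\{u\},\emptyset,\emptyset).
\]
Here~\eqref{eq:sens} applies, because $s\ge16m^2$. It shows that the first average is within $8k^2/s+8k^2/K$ of $p(\emptyset,\emptyset,\emptyset)$, and that the second is within $8k^2/|X|$ of the same number. Thus $|\mu(F_Xp)|\le24k^2/s$.
\end{proof}

\subsection{Pass to Many Coordinates}

A linear functional on $\R^\Sigma$ is a linear combination of evaluations. Its norm with respect to $\|\cdot\|$ is the sum of the absolute values of the coefficients. This norm is multiplicative under tensor products.

\begin{lemma}\label{lem:tensor}
Let $j\le n$, $\eta>0$ and $\beta\ge1$. Let $\psi_1,\dots,\psi_j$ be linear functionals on $\R^\Sigma$ such that $|\psi_i(p)|\le\eta(k+1)^2\beta^k\|p\|$ for all $k\ge0$ and all $p$ of weight at most $k$. If $P\colon\Sigma^j\to\R$ has weight at most $r\le4mn$, then
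\[
|(\psi_1\otimes\dots\otimes\psi_j)(P)|\le(2\eta)^j\,(340m^3)^n\,\beta^r\,\|P\| .
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem there is a functional $\psi_{i,k}$ of norm at most $\eta(k+1)^2\beta^k$ that agrees with $\psi_i$ on the functions of weight at most $k$. For large $k$ it equals $\psi_i$. Put $\psi_{i,-1}=0$ and $\Delta_{i,k}=\psi_{i,k}-\psi_{i,k-1}$, so that $\psi_i=\sum_{k\ge0}\Delta_{i,k}$. The functional $\Delta_{i,k}$ vanishes on the functions of weight less than $k$, and its norm is at most $2\eta(k+1)^2\beta^k$.

Consequently $\bigotimes_i\Delta_{i,k_i}$ vanishes on $P$ unless $\sum_ik_i\le r$. There are at most $\binom{n+r}n\le(5\mathrm em)^n$ such tuples $(k_i)$. Each has $\prod_i(k_i+1)\le(1+r/n)^n\le(5m)^n$, by the inequality of arithmetic and geometric means. The claim follows because $125\mathrm e<340$.
\end{proof}

From now on we write $\Gamma=2\alpha\cdot340m^3$. Note that $\log\Gamma=O(\log(2\Lambda m))$.

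\subsection{Replace the Certificate by a Bounded One}

We go through the coordinates in order and keep a set $X_i$ of hubs that have not yet been assigned a pendant coordinate. Start with $X_1=U$. For $i=1,\dots,n$ select an operator $\Theta_i$ as follows.
\begin{itemize}
\item If $|X_i|=s$, take $\Theta_i=\Id$ and $X_{i+1}=X_i$.
\item If $|X_i|>s$, either take $\Theta_i=F_{X_i}$ and $X_{i+1}=X_i$, or choose $u\in X_i$ and take $\Theta_i=S_{X_i,u}$ and $X_{i+1}=X_i\setminus\{u\}$.
\end{itemize}
A sequence $\omega$ of such choices is a \emph{history}. It defines the operator $\Theta_\omega=\Theta_1\otimes\dots\otimes\Theta_n$ on functions on $\Sigma^n$. At each step the available operators sum to the identity, so $\sum_\omega\Theta_\omega=\Id$. A history is determined by the step, if any, at which each hub is removed. Hence there are at most $(n+1)^K\le2^n$ histories. Call $\omega$ \emph{complete} if $|X_{n+1}|=s$, and put
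\[
E=\sum_{\omega\text{ complete}}\Theta_\omega .
\]

\begin{lemma}\label{lem:ext}
Let $P\colon\Sigma^n\to\R$ have weight at most $r\le4mn$, and suppose that $|P|\le M$ at all good points. Then $EP=P$ at all good points, $EP$ has weight at most $r+K$, and $\|EP\|\le(2\Gamma)^nM$.
\end{lemma}

\begin{proof}
Let $\sigma$ be good and $\omega$ incomplete. Since $|X_{n+1}|>s$, some $\sigma_i$ is pendant at a hub $v\in X_{n+1}$. Then $v\in X_i$, and $\Theta_i$ is $F_{X_i}$ or $S_{X_i,u}$ with $u\ne v$. By Lemma~\ref{lem:ops}(b), $(\Theta_\omega P)(\sigma)=0$. This proves the first claim. The second follows from Lemma~\ref{lem:ops}(c), as a history has at most $K$ factors of type $S$.

Now let $\omega$ be complete and $\sigma\in\Sigma^n$ arbitrary. We obtain $(\Theta_\omega P)(\sigma)$ by applying the functional $p\mapsto(\Theta_ip)(\sigma_i)$ in each coordinate $i$. By Lemma~\ref{lem:ops}(a), the $K-s$ functionals of type $S$ have norm at most $\Lambda\le2\alpha$, and they evaluate their coordinates at states pendant at $K-s$ distinct hubs. Once these states are fixed, every choice of the other coordinates gives a good point. So the remaining function is bounded by $M$ everywhere, and it has weight at most $r$. By Lemma~\ref{lem:local}, we may apply Lemma~\ref{lem:tensor} to it with $\eta=\alpha$ and $\beta=1$. This gives $|(\Theta_\omega P)(\sigma)|\le\Gamma^nM$. Summing over $\omega$ proves the last claim.
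\end{proof}

\subsection{Evaluate at the Points with $f^\ast=-1$}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Apply $E$ to each component of $q$, and put
\[
P=|Eq|^2-f^\ast\qquad\text{on }\Sigma^n .
\]
By~\eqref{eq:good} and Lemma~\ref{lem:ext}, $P$ vanishes at all good points and has weight at most $r=2(\ell+K)\le4mn$. Applying the lemma to the inner products of $q$ with unit vectors gives $|Eq|^2\le(2\Gamma)^{2n}mn$ everywhere. Since $|f^\ast|\le mn$, we obtain $\|P\|\le\Gamma^{3n}$.

Lemma~\ref{lem:ext} with $M=0$ shows that $EP=0$. So $P$ is the sum of the $\Theta_\omega P$ over the incomplete histories. Such a history has at least $n-K$ factors of type $F$, and all its other factors are of type $S$. The functionals $\mu\circ S_{X,u}$ have norm at most $\Lambda\le2\alpha$. By Lemma~\ref{lem:local}, the functionals $\mu\circ F_X$ satisfy the hypothesis of Lemma~\ref{lem:tensor} with $\eta=\alpha/s$ and $\beta=s^{1/\kappa}$. Therefore
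\[
|\mu^{\otimes n}(\Theta_\omega P)|\le\Gamma^n\,s^{K-n}\,s^{r/\kappa}\,\|P\| .
\]
On the other hand, $\mu^{\otimes n}$ is an average over points with all $T_i=\emptyset$. At these points $f^\ast=-1$ by~\eqref{eq:f}, so $P\ge1$. Summing over the incomplete histories yields
\[
1\le\mu^{\otimes n}(P)\le\Gamma^{5n}\,s^{2\ell/\kappa+3K-n}.
\]
We take logarithms and use~\eqref{eq:par} to get
\[
\frac{2\ell}\kappa\ge n-3K-\frac{5n\log\Gamma}{\log s}\ge d\Bigl(1-4d^{-1/3}-\frac{25\log\Gamma}{\log N}\Bigr).
\]
Since $d\ge N$ and $\log\Gamma=O(\log(2\Lambda m))$, this is the required bound for large $C_0$.
\end{proof}

\section{Exact Certificates}\label{sec:cert}

This section proves Theorem~\ref{thm:upper}. We write $t^+=\max\{t,0\}$, and for $D\subseteq V(G\Box H)$ we put $D^h=\{g:gh\in D\}$ and $D_g=\{h:gh\in D\}$.

\subsection{Certificates for Classes Satisfying Vizing's Conjecture}

Vizing's inequality says that $\sum_h(\gamma(G)-|D^h|)\le\gamma(G)\,d$ for every dominating set $D$. We first show that the negative terms may be dropped from this sum.

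\begin{lemma}\label{lem:glue}
Let $G$ satisfy Vizing's conjecture, let $|V(H)|-\gamma(H)=d$, and let $D$ dominate $G\Box H$. Then $\sum_h(\gamma(G)-|D^h|)^+\le\gamma(G)\,d$.
\end{lemma}

\begin{proof}
Let $B=\{h:|D^h|<\gamma(G)\}$ and $W=V(H)\setminus B$. Form $H_t$ from $t$ copies of $H$ by identifying their copies of $W$. The part of a dominating set of $H_t$ that lies in one copy of $B$, together with $W$, dominates $H$. So this part has at least $\gamma(H)-|W|=|B|-d$ elements, and $\gamma(H_t)\ge t(|B|-d)$.

The set $V(G)\times W$ together with the $t$ copies of $D\cap(V(G)\times B)$ dominates $G\Box H_t$. By the hypothesis on $G$,
\[
|V(G)|\,|W|+t\sum_{h\in B}|D^h|\ge\gamma(G)\,t\,(|B|-d).
\]
Divide by $t$ and let $t\to\infty$.
\end{proof}

\begin{proposition}\label{prop:cert}
Let $d\ge1$. Let $\mathcal F$ be a set of graphs on the same $\nu$ vertices, all of which have domination number $k$ and satisfy Vizing's conjecture. On the triples $(G,H,D)$ with $G\in\mathcal F$, $H\in\cH$ and $D$ dominating $G\Box H$, the function $|D|-kk_\cH$ is $\ell$-sos for $\ell=\nu\cdot\min\{\floor{kd/2}+1,2d\}$.
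\end{proposition}

\begin{proof}
We use the identity
\[
|D|-kk_\cH=\sum_h(|D^h|-k)^++v,\qquad\text{where}\quad v=kd-\sum_h(k-|D^h|)^+ .
\]
Each term $(|D^h|-k)^+$ depends on $\nu$ variables, so it is $\nu$-sos. The function $v$ has degree at most $\nu$, and by Lemma~\ref{lem:glue} its values lie in $\{0,\dots,kd\}$. By Lemma~\ref{lem:sos}(a) it is $\nu(\floor{kd/2}+1)$-sos.

Moreover, $v$ is determined by the indicators of the events $|D^h|=j$, where $h\in V(\cH)$ and $j<k$. These have degree at most $\nu$. If $h$ is isolated in $H$, then $D^h$ dominates $G$, so $|D^h|\ge k$. By Lemma~\ref{lem:core}, at most $2d$ of the indicators are therefore nonzero at any point. Lemma~\ref{lem:sos}(b) shows that $v$ is $2d\nu$-sos.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
If $k_\cG\le3$ or $c\le3$, then $\gamma(G^\circ)\le3$ for all $G\in\cG$ by Lemma~\ref{lem:core}, so the hypothesis holds by~\cite{Bresar,Sun}. The first bound is Proposition~\ref{prop:cert} with $\mathcal F=\cG$.

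For the second bound, let $\chi_G$ be the indicator of the part of $\cV$ on which the first graph is $G$. It is determined by the variables $e_{gg'}$, of which at most $c^2$ are nonzero. By Lemma~\ref{lem:sos}(b) it is $c^2$-sos. On this part of $\cV$,
\begin{equation}\label{eq:rows}
f^\ast=\sum_{g\notin V(G^\circ)}\bigl(|D_g|-k_\cH\bigr)+\Bigl(|D\cap V(G^\circ\Box H)|-\gamma(G^\circ)k_\cH\Bigr).
\end{equation}
Each term of the sum is linear with values in $\{0,\dots,d\}$, so it is $(\floor{d/2}+1)$-sos. To the last term we apply Proposition~\ref{prop:cert} with $\mathcal F=\{G^\circ\}$, $\nu\le2c$ and $k\le c$. The bound now follows from $f^\ast=\sum_G\chi_Gf^\ast$.
\end{proof}

\subsection{Certificates for Arbitrary Classes}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
As above, the indicator of a pair $(G,H)$ is $(c^2+d^2)$-sos. So it suffices to show that $f^\ast$ is $4cd$-sos when $G$ and $H$ are fixed. We split the last term of~\eqref{eq:rows} further, as
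\[
\sum_{h\notin V(H^\circ)}\bigl(|D^h\cap V(G^\circ)|-\gamma(G^\circ)\bigr)+\Bigl(|D\cap V(G^\circ\Box H^\circ)|-\gamma(G^\circ)\gamma(H^\circ)\Bigr).
\]
The terms of this sum are linear with values in $\{0,\dots,c\}$, so they are $(\floor{c/2}+1)$-sos. By changing $D$ outside $G^\circ\Box H^\circ$, we can make them and the terms of the sum in~\eqref{eq:rows} all vanish while keeping $D$ dominating. Since $f^\ast\ge0$ on $\cV$, the remaining term is thus nonnegative. It depends on at most $4cd$ variables, so it is $4cd$-sos.
\end{proof}

\section{Further Exact Degrees}\label{sec:exact}

\subsection{Degrees for $k_\cG=n_\cG$ and for $k_\cG=k_\cH=1$}

The lower bound in Theorem~\ref{thm:exact}(a) extends that of~\cite{GS} from $k_\cG=k_\cH=1$ to all parameters. It rests on their observation that domination imposes no relations of low degree.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
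Let $G\in\cG$ and $H\in\cH$ consist of cliques $K_{c+1}$ and $K_{d+1}$ together with isolated vertices. Apart from $K_{c+1}\Box K_{d+1}$, the product has $k_\cG k_\cH-1$ components, all of them cliques. Put one vertex of each into $D$. Then $f^\ast=\sum x_{gh}-1$, where the sum runs over $K_{c+1}\Box K_{d+1}$.

Closed neighborhoods in this component have $c+d+1$ vertices. So every assignment to its variables with at most $c+d$ zeros gives a point of $\cV$. Suppose that $q$ is a certificate of degree $\ell$ with $2\ell\le c+d$. Then $|q|^2-f^\ast$ has degree at most $c+d$ and vanishes at all these assignments. All coefficients of its multilinear expansion in the variables $1-x_{gh}$ are therefore zero. But its value at $x=0$ is at least $1$. Hence $2\lmin>c+d$.

If $c=0$, then $G$ has no edges and $f^\ast=\sum_g(|D_g|-k_\cH)$. Each summand is linear with values in $\{0,\dots,d\}$, so $\lmin\le\floor{d/2}+1$ by Lemma~\ref{lem:sos}(a). The case $d=0$ is symmetric.

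If $k_\cG=k_\cH=1$, fix a vertex of the product, and let $Q$ be the set of the $c+d+1$ vertices that share at least one coordinate with it. Every dominating set meets $Q$. So $v=\sum_{gh\in Q}x_{gh}-1$ takes values in $\{0,\dots,c+d\}$. Since $f^\ast=v+\sum_{gh\notin Q}x_{gh}^2$ on $\cV$, Lemma~\ref{lem:sos}(a) gives $\lmin\le\floor{(c+d)/2}+1$.
\end{proof}

\begin{remark}
For $c=0$, the certificates of degree $d$ conjectured in~\cite[Conjecture~5.4]{GKMW19} exist as well. By interpolation, choose $\alpha_0,\dots,\alpha_d$ such that $\sum_j\alpha_j\binom tj=\sqrt{t-k_\cH}$ for $t=k_\cH,\dots,n_\cH$. The polynomials
\[
s_g=\sum_{j=0}^d\alpha_j\sum_{\substack{S\subseteq V(\cH)\\|S|=j}}\ \prod_{h\in S}x_{gh}\qquad\text{for $g\in V(\cG)$}
\]
have the conjectured form, and $s_g^2=|D_g|-k_\cH$ on $\cV$. By Theorem~\ref{thm:exact}(a), the degree $d$ is not minimum for any $d\ge3$.
\end{remark}

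\subsection{Degrees for $k_\cG=n_\cG-1$ and $k_\cH=n_\cH-1$}

For $n_\cH=3$, this family has certificates of degree $2$ by~\cite[Theorem~4.6]{GKMW19}. We show that degree $3$ always suffices and is needed for large orders.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
The upper bound is the case $c=d=1$ of Theorem~\ref{thm:upper}(a). For the lower bound, let $D_\cG=\{1,\dots,k\}$ and $D_\cH=\{1,\dots,k'\}$, where by symmetry $2\le k\le k'$. In both factors call the remaining vertex $0$. Put $y_{gh}=1-x_{gh}$, so that $f^\ast=k+k'+1-\sum y_{gh}$.

A graph in $\cG$ has a single edge $\{0,i\}$, and a graph in $\cH$ has a single edge $\{0,j\}$. Their product contains a $4$-cycle on $Q_{ij}=\{00,0j,i0,ij\}$. A set is dominating if and only if
\[
\sum_{v\in Q_{ij}}y_v\le2,\qquad y_{0h}+y_{ih}\le1,\qquad y_{g0}+y_{gj}\le1,\qquad y_{gh}=0
\]
for all $g\notin\{0,i\}$ and $h\notin\{0,j\}$.

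Suppose that $q$ is a multilinear certificate of degree $2$, written in the variables $e$ and $y$. Let $[v,v']$ be the vector of coefficients of $y_vy_{v'}$. For two families of vectors indexed by $(g,h)\in D_\cG\times D_\cH$, write $\approx$ if the mean squared length of their difference is $O(1/k)$. We claim that all six coefficients $[v,v']$ with $v,v'\in Q_{gh}$ are $\approx0$.

We use a consequence of Parseval's identity. If a vector of multilinear polynomials of degree at most $2$ has squared length at most $M$ on a boolean cube, then the squared lengths of its quadratic coefficients sum to at most $16M$. We apply this to three kinds of cubes in $\cV$. In each, $i$ and $j$ are fixed, and all $y$-variables that are not mentioned are $0$.

First, choose $v\in Q_{ij}$ and let $y_v$ be free. For $h\notin\{0,j\}$ and $g\notin\{0,i\}$, let $y_{0h}=1-y_{ih}$ and $y_{g0}=1-y_{gj}$ be free as well. Here $f^\ast\le3$, so
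\[
\sum_{h\notin\{0,j\}}\bigl|[v,0h]-[v,ih]\bigr|^2+\sum_{g\notin\{0,i\}}\bigl|[v,g0]-[v,gj]\bigr|^2\le48 .
\]
Taking $v=00$, $v=0j$ and $v=i0$, and letting $i$ and $j$ vary, we obtain
\begin{equation}\label{eq:approx}
[00,0h]\approx[00,gh]\approx[00,g0],\qquad[0h,gh]\approx[0h,g0]\approx[g0,gh].
\end{equation}

Second, let all $y_{0h}$ and $y_{g0}$ with $g,h\ge1$ be free. This gives $\sum_{g,h}|[0h,g0]|^2\le16(k+k'+1)$, so $[0h,g0]\approx0$.

Third, let $y_{00}$ be one free bit, and set all $y_{0h}$ with $h\ge1$ equal to a second one. This gives $|\sum_h[00,0h]|^2\le16(k+k'+1)$. So the average of $[00,0h]$ over $h$ has squared length $O(1/k)$. Averaging the relation $[00,g0]\approx[00,0h]$ over $h$ now yields $[00,g0]\approx0$, by convexity. Together with~\eqref{eq:approx}, this proves the claim.

Hence there are $i$ and $j$ for which all six coefficients in $Q_{ij}$ have length $O(k^{-1/2})$. Fix these two graphs. Outside $Q_{ij}$, set $y_{ih}=y_{gj}=1$ and all other $y$-variables to $0$. In the four remaining variables, $f^\ast=3-\sum_{v\in Q_{ij}}y_v$ and $q=q_0+O(k^{-1/2})$ with $q_0$ affine. So the quadratic function $|q_0|^2-f^\ast$ is $O(k^{-1/2})$ at the eleven points of $\{0,1\}^4$ with at most two ones. Its value at $(1,1,1,1)$ is a fixed linear combination of these eleven values, so it is $O(k^{-1/2})$ too. But that value is at least $1$, since $f^\ast=-1$ there. Thus $k$ is bounded by an absolute constant.
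\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

Let $\cG$ be a fixed class whose graphs satisfy Vizing's conjecture. We have shown that for large $d$ and $k_\cH$, the minimum degree of a certificate has order $(c+1)d$. The leading constant is $1/2$ if $k_\cG=1$ or $c\le1$. The lower bound needs only a clique with isolated vertices as its first factor, so large degrees occur already where the combinatorics is trivial.

Two gaps remain. For other fixed classes satisfying the conjecture, our bounds differ by a factor of up to $8$, and we do not know whether the constant is always $1/2$. Moreover, the first bound of Theorem~\ref{thm:lower} has content only for $c=O(\log N)$, and the second only for $c$ up to a small power of $N$. The order of $\lmin$ is open when $c$, $d$ and $k_\cH$ are comparable, even for $k_\cG=1$.

\end{document}
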